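# Action Deception against Likelihood-Ratio Tests: Undecidable with Two Hidden Actions, Decidable with One

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite turn-based reachability games in which Player 1 (P1) hides some of her actions and Player 2 (P2) randomizes over all moves that he believes to be safe. Kulkarni and Fu posed the synthesis of Deceptive Almost-Sure Winning (DASW) strategies for opponents whose inference may read the whole action history. They treated opponents who read one action at a time. We ask *how far synthesis extends when P2 runs, for each hidden action, a sequential likelihood-ratio test with rational parameters and an irrevocable verdict.* Call a test *lattice* if its likelihood ratios are integer powers of one number.

We prove three results. First, the existence of a DASW strategy is undecidable against one fixed inference mechanism with two hidden actions. Second, adding a third hidden action with a lattice test makes the problem $\Sigma^1_1$-complete, and some games then have DASW strategies but no computable one. Third, if at most one test is non-lattice, the problem is decidable and finite memory suffices, for any number of hidden actions. The last result rests on an extension of Dickson's lemma to walks with one real coordinate.

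## 1 Introduction

A player who loses a reachability game under complete information may still win when her opponent underestimates what she can do. Kulkarni and Fu [2020] formalized this as *action deception*. P2 ("he") initially knows only some actions of P1 ("she"), avoids the states he perceives as losing, and revises his perception by an inference mechanism. They showed that P1 can sometimes win with probability one from a losing state.

Their problem statement lets the inference mechanism depend on the entire history of P1's actions. Their dynamic hypergame applies it to one action at a time, and their extended report adopts this restriction as the definition [Kulkarni and Fu, 2021]. Synthesis then becomes almost-sure reachability in a finite Markov decision process. However, such an opponent remembers nothing beyond his current perception, so he cannot accumulate statistical evidence for an action he has not seen. The classical way to do so is the sequential likelihood-ratio test [Wald, 1945]. This leads to our question: *can a DASW strategy still be synthesized when P2 infers hidden actions by such tests?*

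Likelihood-ratio detectors already appear in work on deception. Shi et al. [2023] use a CUSUM detector, discretize its statistic, and optimize over strategies that switch once. Kim et al. [2026] study a sequential test in linear-quadratic control. To our knowledge, the decidability of DASW synthesis against sequential tests has not been determined.

The closest positive results concern integer counters. Multi-dimensional energy parity games are decidable [Abdulla et al., 2013; Colcombet et al., 2017]. So is almost-sure reachability in Markov decision processes whose counters only the controller changes [Abdulla et al., 2016]. These results do not cover log-likelihoods, which typically generate a dense subgroup of $\mathbb R$. On the negative side, Miller [2000] used irrational constants to simulate counters in timed automata. Our reductions share this idea and use two standard devices: opposite coordinates that enforce an upper bound (see [Fahrenberg et al., 2011]), and challenges that keep a simulation honest. We make two contributions.

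**Lower Bounds for Synthesis.** With two hidden actions, no algorithm decides whether a DASW strategy exists, although P2's perception changes at most twice (Theorem 1). Hence no effective construction of a finite hypergame solves the original problem in its stated generality. With three hidden actions, P1 may need a noncomputable strategy (Theorem 2).

**A Matching Decidability Result.** Both lower bounds use exactly two non-lattice tests. With at most one, we decide the problem and compute a finite-memory strategy whenever a DASW strategy exists (Theorem 3). Along the way, we extend the decidability of multi-dimensional energy Büchi games to games in which one dimension carries arbitrary logarithms of rationals.

## 2 Preliminaries

### 2.1 Games on Graph

**Definition 1 (Game on Graph).** A game is a tuple $\mathcal G=\langle S,A_1\cup A_2,T,F\rangle$ with finite state set $S=S_1\uplus S_2$ and finite action sets. At $s\in S_i$, player $i$ chooses $a\in A_i$ and the play moves to $T(s,a)$. P1 wins if the play visits $F\subseteq S$.

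For nonempty $X\subseteq A_1$, let $\mathsf{Win}_1(X)$ be the set of states from which P1 can force a visit to $F$ using only actions in $X$. A memoryless strategy suffices for this. Let $\mathsf{Win}_2(X)$ be the complement. If $X\subseteq Y$, then $\mathsf{Win}_2(Y)\subseteq\mathsf{Win}_2(X)$.

### 2.2 Action Misperception and Sequential Inference

P2 initially perceives P1's action set as a nonempty set $X_0\subsetneq A_1$. The actions in $H=A_1\setminus X_0$ are *hidden*.

**Definition 2 (Sequential Inference).** A *test* for $h\in H$ consists of factors $\lambda_h:A_1\to\mathbb Q_{>0}$ and a rational threshold $\theta_h\ge1$. For a sequence $\alpha=a_1\cdots a_n$ of P1's actions, put $\Lambda_h(\alpha)=\prod_j\lambda_h(a_j)$. The test has *fired* on $\alpha$ if $\Lambda_h(\beta)>\theta_h$ for some prefix $\beta$ of $\alpha$. Given one test per hidden action, P2's perception after $\alpha$ is
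$$\eta(X_0,\alpha)=X_0\cup\{h\in H: h\text{ occurs in }\alpha\text{, or its test has fired on }\alpha\}.$$
A test is *lattice* if all its factors are integer powers of one rational number.

This is an inference mechanism in the sense of [Kulkarni and Fu, 2020]. In the statistical reading, $\lambda_h(a)=P_h(a)/P_0(a)$ for $a\in X_0$. Here $P_0$ and $P_h$ are the action frequencies that P2 expects from a player without hidden actions and from a player who has $h$.

Under perception $X$, P2's *perceptually permissive actions* at $s\in S_2$ are
$$M(s,X)=\{b\in A_2:T(s,b)\in\mathsf{Win}_2(X)\}.$$
If this set is empty, we replace it by $A_2$.

**Assumption 1.** P2's strategy $\sigma$ assigns to each pair $(s,X)$ a distribution with support $M(s,X)$.

There are finitely many such pairs, so the positive probabilities of each $\sigma$ are bounded away from zero. P1's strategies may use randomization and the whole history.

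**Definition 3 (DASW Strategy).** A strategy of P1 is *DASW* from $s_{\rm in}$ if, starting there with the empty history, it reaches $F$ with probability one against every $\sigma$ satisfying Assumption 1.

**Example 1.** We adapt the running example of Kulkarni and Fu. At the initial state $s_2$, P2 moves to $s_1$ or $s_3$, both owned by P1. At $s_1$, any hidden action leads to the goal $s_0$. Every other move of P1 from $s_1$ or $s_3$ returns to $s_2$.

P2 is willing to enter $s_1$ exactly while his perception is $X_0$, and he may first choose $s_3$ any number of times. Thus P1 has a DASW strategy if and only if some infinite word over $X_0$ fires no test.

### 2.3 Problem Statement

**Problem 1.** Given $\mathcal G$, $s_{\rm in}$, $X_0$ and the tests, decide whether P1 has a DASW strategy from $s_{\rm in}$.

## 3 Counters in P2's Inference

We first show how to store counters in P2's likelihood ratios. Fix $A_2=\{b_1,b_2\}$ and
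$$X_0=\{e_0,e_1,z\}\cup\{u_p,d_p:p\in\{2,3,5,7\}\}.$$
Define three tests, each with threshold $100$, by
$$\lambda_{h_1}(u_p)=\lambda_{h_2}(d_p)=p,\qquad \lambda_{h_1}(d_p)=\lambda_{h_2}(u_p)=1/p,$$
$$\lambda_{h_3}(d_7)=200,\qquad\lambda_{h_3}(u_7)=1/200.$$
Each test gives $z$ the factor $1/200$, and all remaining factors are $1$. Let $\eta_2$ be the mechanism with $H=\{h_1,h_2\}$, and $\eta_3$ the one with $H=\{h_1,h_2,h_3\}$. The third test is lattice.

The action $z$ serves only to make these factors likelihood ratios. Let $P_0$ give probability $99/100$ to $z$ and $1/1000$ to each other action of $X_0$. Then $P_h(a)=\lambda_h(a)P_0(a)$ has total mass below one on $X_0$, and we put the rest on $h$.

**Gates.** Our games have an absorbing goal, an absorbing losing sink, and a P1 state $\tau$ at which every hidden action leads to the goal. No other state leads to the goal. All unspecified P1 actions lead to the sink, including $z$ everywhere and hidden actions outside $\tau$.

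The only predecessors of $\tau$ are P2 states called *gates*, where $b_1$ leads to $\tau$ and $b_2$ does not. Hence $\mathsf{Win}_1(X_0)$ contains only the goal, and for $X\supsetneq X_0$ the set $\mathsf{Win}_1(X)$ consists of the goal and $\tau$. Both P2 actions are therefore always permissive, except that $b_1$ is permissive at a gate only under perception $X_0$.

Call a history *quiet* if it avoids the sink and P2's perception is still $X_0$. P1 loses if the history stops being quiet before reaching $\tau$.

**Counters.** On a quiet history,
$$r:=\Lambda_{h_1}=1/\Lambda_{h_2}=2^{c_1}3^{c_2}7^{c_3}5^{j}$$
for unique integers $c_1,c_2,c_3,j$. We call $c_1,c_2,c_3$ the *counters*. Neither of the first two tests fires as long as $r\in[1/100,100]$, and one fires as soon as $r$ leaves this interval. The third test, if present, fires as soon as $c_3<0$.

With $(p_1,p_2,p_3)=(2,3,7)$, define the regular expressions
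$$\mathsf{Inc}_i=u_{p_i}(u_5+d_5)^*,\qquad \mathsf{Dec}_i=d_{p_i}(u_5+d_5)^*,$$
$$\mathsf U=u_2u_2u_5u_5,\qquad \mathsf D=d_2d_2d_5d_5,\qquad\mathsf{Zero}=\mathsf{U\,D\,D\,U}.$$
"P1 plays $R$" means that she traverses an automaton for $R$ built from P1 states. Its branchings are binary, and its $\varepsilon$-moves use the neutral actions $e_0,e_1$. Staying in such an automaton forever is losing.

A *two-counter machine* has finitely many locations, including an initial location $\ell_0$ and a distinguished location $\ell_f$. Each transition $t$ increments, decrements or zero-tests a counter $i\in\{1,2\}$. A decrement is enabled when the counter is positive, and a zero-test when it is zero. Both counters start at zero.

Let $\mathsf{Op}_t$ be $\mathsf{Inc}_i$, $\mathsf{Dec}_i$ or the empty word, respectively. Let
$$\mathsf{Audit}_t=\mathsf{Dec}_1^*\,\mathsf{Dec}_2^*\,\mathsf{Zero},$$
with the factor $\mathsf{Dec}_i^*$ omitted if $t$ zero-tests counter $i$.

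**Lemma 1.** *The following hold after any quiet history.*

1. *If $r\in[1,5)$, P1 can play $\mathsf{Inc}_i$ or $\mathsf{Dec}_i$ quietly and end with $r\in[1,5)$. For $\mathsf{Dec}_3$ we assume $c_3\geq1$.*
2. *If P1 completes $\mathsf{Audit}_t$ quietly, it ends with $r=1$. At its start, $c_1,c_2\ge0$, $c_3=0$, and $c_i=0$ if $t$ zero-tests counter $i$.*
3. *Conversely, if the counters satisfy these conditions and $r\in[1,5)$, she can complete $\mathsf{Audit}_t$ quietly.*

*Proof.* In (1), the first letter puts $r$ in $[1/7,35)$. P1 then moves $r$ monotonically into $[1,5)$ by powers of $5$.

The word $\mathsf{Zero}$ raises $r$ to $100r$, lowers it to $r/100$, and restores it. It is therefore quiet exactly when $r=1$. Before $\mathsf{Zero}$, an audit can change the counters only by the listed decrements, which proves (2).

For (3), P1 uses (1) to bring the counters to zero. The only power of $5$ in $[1,5)$ is $1$. ∎

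We say that P1 *lies* if, after a quiet history, she selects a transition that is not enabled at $(c_1,c_2)$. Suppose that $c_1,c_2\ge0$ and that she lies by selecting $t$. After $\mathsf{Op}_t$, either a counter is negative or the zero-tested counter is positive. By Lemma 1(2), she cannot then complete $\mathsf{Audit}_t$ quietly.

## 4 Undecidability of Deceptive Almost-Sure Winning

We reduce from reachability of $\ell_f$ in a two-counter machine, which is undecidable even for deterministic machines [Minsky, 1967].

**Theorem 1.** *Problem 1 is undecidable for the fixed mechanism $\eta_2$. More precisely, from a two-counter machine and $m\ge1$, one can construct a game with the following properties.*

1. *If $\ell_f$ is reachable, P1 has a DASW strategy.*
2. *Otherwise, every P1 strategy wins with probability at most $2^{-m}$ against the P2 who chooses uniformly among his permissive actions.*

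*Proof.* The game starts at $\ell_0$. At a location $\ell\neq\ell_f$, P1 selects a transition $t$ from $\ell$ to some $\ell'$ and plays $\mathsf{Op}_t$. The play then enters a chain of $m$ P2 states.

- Action $b_2$ advances along the chain, which ends in $\ell'$.
- Action $b_1$ makes P1 play $\mathsf{Audit}_t$ and return to $\ell_0$.

The location $\ell_f$ is a gate $g$ with a $b_2$-self-loop. A quiet arrival at $g$ wins almost surely, and any other arrival loses.

(1) Fix a run that reaches $\ell_f$ in $k$ transitions. P1 follows it, passes every audit, and starts again after each one. By Lemma 1 she can do so quietly. Each attempt has bounded length and reaches $g$ with probability at least $\delta^{mk}$, where $\delta$ is the least positive probability in $\sigma$. So she wins almost surely.

(2) As long as the history is quiet and contains no lie, each visited location and the counters there form a reachable machine configuration. Audits preserve this property because they reset the counters. Hence every winning play contains a lie. P1 loses if her first lie is audited. Conditional on the history up to that lie, she avoids the audit and reaches the next location with probability at most $2^{-m}$. ∎

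**Corollary 1.1.** *For $\eta_2$ and any fixed $\epsilon<1/2$, no algorithm approximates P1's optimal winning probability against the uniform P2 within additive error $\epsilon$.*

*Proof.* Choose $m$ with $2^{-m}<1-2\epsilon$. ∎

**Remark (the threshold convention).** The problem remains undecidable for $\eta_2$ if tests fire at $\Lambda_h\ge\theta_h$. Under that convention Lemma 1(1) still holds, and
$$\mathsf{NonZero}=u_2u_2u_5\,(d_2d_2d_5)^2\,u_2u_2u_5\,(\mathsf{UD}+\mathsf{DU})$$
can be played quietly exactly when $r\in(1/5,5)\setminus\{1\}$. This is impossible if all counters are zero. It is possible if $r\in[1,5)$ and some counter is nonzero.

Take $m=1$ and a machine with exactly one enabled transition in each configuration outside $\ell_f$. Make $\ell_f$ the sink, keep $g$ as a separate state, and change the audits as follows.

- After a zero-test of counter $i$, P1 plays $\mathsf{Dec}_i$. P2 then orders any number of further decrements of counters 1 and 2.
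- After a decrement of counter $i$, P1 plays $\mathsf{Inc}_i$. P2 then orders any number of decrements of counter $3-i$.
- After an increment, the counters are left unchanged.

Each audit ends with $\mathsf{NonZero}$ and a move to $g$. Up to and including the first lie, P2 can bring the counters to zero exactly when P1 has just lied.

If the machine never reaches $\ell_f$, an audit almost surely begins and ends, and an honest P1 passes it. Otherwise, with positive probability, P2 waits until P1 reaches the sink or first lies, and exposes that lie. So a DASW strategy exists exactly when $\ell_f$ is unreachable.

We return to Definition 2 and determine the exact degree of Problem 1. A run is *recurring* if it visits $\ell_f$ infinitely often. Deciding whether a nondeterministic two-counter machine has a recurring run is $\Sigma^1_1$-hard [Alur and Henzinger, 1994].

The game above cannot simulate an infinite run, because an audit almost surely interrupts it. The third test lets us keep an audit possible at every step without making it inevitable.

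**Theorem 2.** *Problem 1 is $\Sigma^1_1$-complete, even for the fixed mechanism $\eta_3$. Against $\eta_3$, some game has a DASW strategy but no computable one.*

*Proof.* *Construction.* The game starts at $\ell_0$. At each location, P1 selects an outgoing transition $t$, plays $\mathsf{Op}_t\,\mathsf{Inc}_3$, and arrives at a P2 state $k_t$.

- After $b_1$, P1 has a choice. She plays $\mathsf{Dec}_3$ and returns to $k_t$, or she plays $\mathsf{Audit}_t$ and moves to a gate $g$ with a $b_2$-self-loop.
- After $b_2$, the play moves to the target of $t$. If this target is $\ell_f$, the play first visits a gate $g'$, whose $b_2$-edge leads to $\ell_f$.

*A recurring run gives a DASW strategy.* P1 follows the run. She answers $b_1$ at $k_t$ with $\mathsf{Dec}_3$ if $c_3\ge1$, and with the audit if $c_3=0$. By Lemma 1 she stays quiet. Since $c_3$ decreases, P2 cannot hold the play at $k_t$ forever. Thus every play reaches $\tau$ or visits gates quietly infinitely often, and P1 wins almost surely.

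*A DASW strategy gives a recurring run.* Suppose that $\pi$ is DASW but that no recurring run exists. Let $\sigma$ play $b_1$ with probability $1/3$ wherever it is permissive.

Under $(\pi,\sigma)$, P1 almost surely never lies. Indeed, after a first lie she cannot pass the audit, and she can play $\mathsf{Dec}_3$ quietly at most $c_3$ times. She therefore loses if P2 repeats $b_1$ often enough, which has positive probability.

Now sample the following independently and in advance:

- P1's random choices;
- P2's choices at the successive quiet visits to gates;
- for each $j$, the number $N_j$ of times that P2 would play $b_1$ at $k_t$ before playing $b_2$, where $t$ is the $j$-th selected transition.

The $N_j$ are independent geometric variables with mean $1/2$. Let $B$ be the event that $N_1+\dots+N_j\le j$ for all $j$. By the strong law of large numbers, for some integer $C$ the bounds $N_1+\dots+N_j\le j+C$ hold for all $j$ with positive probability. Prefixing $C$ zeros shows that $\Pr(B)>0$. On $B$, we have $c_3\ge1$ whenever P2 plays $b_1$ at some $k_t$ on a quiet history. So $g$ is never reached quietly.

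Let $\rho$ be the play obtained by replacing all gate choices with $b_2$. Almost surely, each prefix of $\rho$ has positive probability under $(\pi,\sigma)$, so $\rho$ contains no lie. Its quiet part then follows a run of the machine, and the number $K$ of its quiet visits to $g'$ is finite.

The pair $(B,K)$ is independent of the gate choices. Hence the actual play equals $\rho$ with probability at least $\mathbb E[\mathbf 1_B(2/3)^K]>0$. Since $\rho$ never enters $\tau$, this contradicts the choice of $\pi$.

*Membership.* In any instance, let $P_n(\pi,\sigma)$ be the probability of winning within $n$ steps. It is continuous in $\sigma$ and nondecreasing in $n$. The P2 strategies that give each permissive action probability at least $1/m$ form a compact rational polytope $Q_m$. By Dini's theorem, $\pi$ is DASW if and only if
$$\forall m\ \exists n\ \forall\text{ rational }\sigma\in Q_m:\quad P_n(\pi,\sigma)\ge1-1/m.$$
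This condition is arithmetical in $\pi$, so Problem 1 is in $\Sigma^1_1$.

Finally, suppose that every positive instance for $\eta_3$ had a computable DASW strategy. We could then quantify over programs in place of strategies. The problem would be arithmetical, contradicting its $\Sigma^1_1$-hardness. ∎

## 5 Synthesis with One Non-Lattice Test

We now show that two non-lattice tests are necessary for these lower bounds. For integer counters, termination arguments rely on Dickson's lemma: every infinite sequence in $\mathbb N^d$ has an infinite nondecreasing subsequence. This fails already in $\mathbb R_{\ge0}$. It survives, however, for sequences with finitely many distinct steps and one real coordinate.

### 5.1 Walks with One Real Coordinate

Call a finite set of vectors in $\mathbb R^d$ *tame* if, in each coordinate except at most one, all entries are integer multiples of one number. We call those coordinates *lattice*. Vectors are ordered coordinatewise.

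**Lemma 2.** *Every infinite sequence in $\mathbb R^d_{\ge0}$ whose consecutive differences lie in a tame set has an infinite nondecreasing subsequence.*

*Proof.* The values of a lattice coordinate are ordered like a subset of $\mathbb N$. By Dickson's lemma, it therefore suffices to find an infinite nondecreasing subsequence of the exceptional coordinate $x_0,x_1,\dots$. Its steps lie in a finite set $\Delta$. Suppose that there is no such subsequence.

Then each value occurs only finitely often. Moreover, the set $V$ of values contains no infinite strictly increasing sequence, since one could be thinned to have increasing indices. In particular, $V$ is bounded.

Its compact closure $\overline V$ contains no such sequence either. Given $y_1<y_2<\cdots$ in $\overline V$, we could pick a point of $V$ in each interval $(y_{2j-1},y_{2j+1})$. Hence every nonempty subset of $\overline V$ has a maximum.

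Let $\Omega$ be the set of infinite *injective* sequences in $\overline V$ with steps in $\Delta$. It is nonempty: follow $(x_t)$, jumping to the last occurrence of the current value before each step. Put
$$\mu=\inf_{y\in\Omega}\ \max_j y_j.$$

Choose $y^k\in\Omega$ whose maxima tend to $\mu$. By compactness and a diagonal argument, we may assume that $y^k_0$ converges and that, for each $j$, the $j$-th step of $y^k$ is eventually constant in $k$. The pointwise limit $y$ lies in $\overline V$, has steps in $\Delta$, and is bounded above by $\mu$. For $i\ne j$ and large $k$,
$$y_i-y_j=y^k_i-y^k_j\ne0.$$
So $y\in\Omega$.

The sequence $y$ attains its maximum exactly once. Its tail after that position belongs to $\Omega$ and has a maximum strictly below $\mu$, a contradiction. ∎

The lemma fails with two exceptional coordinates. If $x_t$ is the fractional part of $t\sqrt2$, the points $(x_t,1-x_t)$ use only two distinct steps and are pairwise incomparable.

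### 5.2 Tame Energy Games

An *energy game* $\mathcal E$ is a finite directed multigraph without dead ends, whose vertices are divided between P1 and P2. Some edges are *marked*, and each edge has a weight in $(\log\mathbb Q_{>0})^d$. The game is *tame* if its set of weights is tame. Integer combinations of weights can be compared exactly, by comparing rationals.

A *configuration* is a pair $(q,v)$ of a vertex and a vector $v\in\mathbb R^d_{\ge0}$. Each move adds its weight to $v$. P1 wins if the vector stays nonnegative and infinitely many marked edges are taken. We say that $(q,v')$ *dominates* $(q,v)$ if $v'\ge v$. A configuration is winning if it dominates a winning configuration, or if it is reached while following a winning strategy.

The next two lemmas adapt methods for integer weights. The first uses the edge induction of Chatterjee et al. [2010; 2014]. The second uses the partial configurations and Karp–Miller unfolding of Abdulla et al. [2013]. Their algorithm also computes the minimal winning vectors, a step we avoid because $\mathbb R^d_{\ge0}$ is not well-quasi-ordered.

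**Lemma 3.** *Given a tame energy game and a vertex $q$, it is decidable whether $(q,v)$ is winning for some $v$.*

*Proof.* We claim that this holds exactly when every memoryless P2 strategy leaves a closed walk that is reachable from $q$, contains a marked edge, and has nonnegative total weight.

For necessity, fix such a P2 strategy and consider a winning play against it. By Lemma 2, the play has an infinite nondecreasing subsequence of configurations at one vertex. Two of them enclose a marked edge.

For sufficiency, we use induction on the number of P2 edges. If P2 has no choices, P1 reaches the closed walk and repeats it. Otherwise, split the outgoing edges of some P2 vertex $p$ into two nonempty classes. This gives games $\mathcal E_1$ and $\mathcal E_2$, and by induction P1 wins each from $q$ with some vector.

If one of these winning strategies never allows a visit to $p$, it wins $\mathcal E$. Otherwise P1 wins $\mathcal E_i$ from $p$ with some vector $v_i$, for $i=1,2$. She adds $v_1+v_2$ to her initial vector for $\mathcal E_1$ and follows her $\mathcal E_1$ strategy until $p$ is first visited.

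From then on, she cuts the play at visits to $p$ and classifies each piece by its first edge. On the concatenation of the pieces of class $i$, she follows her winning strategy from $(p,v_i)$. That concatenation never loses more than $v_i$. At least one concatenation is infinite and so contains infinitely many marked edges. This proves the claim.

It remains to test for the closed walk. Enumerate the reachable, strongly connected edge sets $B$ that contain a marked edge. By Euler's theorem, we need a nonnegative integer circulation with support exactly $B$ and nonnegative weight.

The nonnegative circulations on $B$ whose weight is nonnegative in the lattice coordinates form a rational polyhedral cone. Compute integer generators $f_1,\dots,f_n$ of this cone. Let $w_j$ be the weight of $f_j$ in the exceptional coordinate, or $0$ if there is none.

- If some $w_j>0$, a solution exists exactly when the supports of the generators cover $B$. In that case, add a large multiple of $f_j$ to their sum.
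- Otherwise, a solution exists exactly when the supports of the generators with $w_j=0$ cover $B$. ∎

**Lemma 4.** *Given a tame energy game and a configuration with entries in $\log\mathbb Q_{>0}$, it is decidable whether the configuration is winning.*

*Proof.* For a set $J$ of coordinates and $v\in\mathbb R^J_{\ge0}$, call $(q,v)$ winning if some extension of $v$ to all coordinates is winning. For entries in $\log\mathbb Q_{>0}$, we decide this by induction on $|J|$. Lemma 3 handles $J=\emptyset$.

Unfold $\mathcal E$ from $(q,v)$ into a tree, labeling each node with its vertex and its $J$-vector. Stop at a node if its label has a negative entry or dominates the label of a proper ancestor. In the latter case, fix one such ancestor. By Lemma 2 and König's lemma, the tree is finite.

Make the tree a tame game $\mathcal E'$ on the coordinates outside $J$. Nodes keep their owners, and tree edges keep their marks and their weights outside $J$. Each leaf receives one edge of weight zero:

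- A leaf with a negative entry receives an unmarked loop.
- A leaf whose label equals its ancestor's receives an unmarked edge to that ancestor.
- Any other leaf exceeds its ancestor on a nonempty set $I\subseteq J$. Call it *good* if its label restricted to $J\setminus I$ is winning, which is decidable by induction. It receives a loop, marked exactly when it is good.

We show that $(q,v)$ is winning if and only if P1 wins $\mathcal E'$ from the root with some vector. Lemma 3 then completes the induction.

A winning strategy from an extension of $(q,v)$ can be copied in $\mathcal E'$. It visits only winning configurations, so every leaf it reaches is good or has an edge back to its ancestor. It therefore wins $\mathcal E'$.

Conversely, suppose that P1 wins from the root. Choose the following constants.

- The vector $u$ wins $\mathcal E'$ from every node at which some vector wins.
- The number $K\ge0$ is such that every good leaf's label on $J\setminus I$, extended by $K$ in all other coordinates, is winning in $\mathcal E$.
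- The integer $N$ is such that, at every good leaf, $N$ times its excess over its ancestor is at least $K$ on $I$.

Let $n$ be the number of good leaves. Extend $v$ by $(nN+1)u+K\mathbf 1$ outside $J$.

P1 plays $\mathcal E$ by simulating a winning strategy of $\mathcal E'$ with initial vector $u$. At a good leaf, she switches to a winning strategy of $\mathcal E$ if her actual configuration is winning. Otherwise she begins a new *phase*: she restarts the simulation at the leaf's ancestor, again with vector $u$. This is possible because the simulation moves only to children and ancestors. Every ancestor of the current node has thus already been visited under a winning strategy of $\mathcal E'$.

The actual $J$-vector equals the current label plus a nonnegative offset. Each restart adds the leaf's excess to this offset. Outside $J$, each phase loses at most $u$, so these coordinates stay at least $K$ throughout the first $nN+1$ phases.

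During these phases, a leaf that has already caused $N$ restarts causes a switch at its next visit. Hence there are at most $nN$ restarts. The last phase either ends in a switch or runs forever with infinitely many marked edges. In both cases P1 wins. ∎

### 5.3 From Deception to Energy

Let $L=\mathsf{Win}_2(A_1)$. Outside $L$, P1 wins without deception, so assume $s_{\rm in}\in L$. The set $L$ is disjoint from $F$, and no P1 action leaves it. At each P2 state of $L$ some action stays in $L$, and every such action is permissive under every perception.

We define an energy game $\mathcal E$ with one coordinate per hidden action. It has a vertex $\top$ with a marked loop of weight zero. It also has vertices $(s,Y)$ for $s\in L$ and $X_0\subseteq Y\subseteq A_1$. The set $Y$ holds the actions that P1 no longer tries to conceal.

- **For $s\in S_1$,** P1 chooses $a\in A_1$ and $Y'\supseteq Y\cup\{a\}$, and takes an unmarked edge to $(T(s,a),Y')$. Its weight is $-\log\lambda_h(a)$ for $h\notin Y'$ and zero in the other coordinates.
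- **For $s\in S_2$,** the *options* are the vertices $(T(s,b),Y)$ with $T(s,b)\in L$. The vertex $\top$ is also an option if some $T(s,b)$ lies in $\mathsf{Win}_2(Y)\setminus L$. P2 either takes a marked edge to an option, or *yields* by an unmarked edge to an auxiliary vertex. There P1 takes an unmarked edge to an option. All these weights are zero.

Yielding is the usual replacement for a random choice [Chatterjee et al., 2003]. The initial configuration is $c_{\rm in}=\big((s_{\rm in},X_0),(\log\theta_h)_{h\in H}\big)$. If at most one test is non-lattice, then $\mathcal E$ is tame.

**Lemma 5.** *If P1 has a DASW strategy, then $c_{\rm in}$ is winning.*

*Proof.* Fix a DASW strategy $\pi$ and any $\sigma$ satisfying Assumption 1. Every positive-probability history inside $L$ has a finite positive-probability continuation that leaves $L$.

In $\mathcal E$, P1 maintains such a history and keeps $Y$ equal to P2's actual perception. She fixes a continuation up to its first exit from $L$ and follows it while P2 yields. The exit is a permissive P2 action, so it corresponds to the option $\top$. If P2 himself picks an option other than $\top$, she appends a corresponding permissive action to the history and fixes a new continuation.

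Coordinate $h$ equals $\log(\theta_h/\Lambda_h)\ge0$ while $h\notin Y$, and it is frozen afterwards. Either P2 takes infinitely many marked edges or the play reaches $\top$. ∎

**Lemma 6.** *If $\mathcal E$ is tame and $c_{\rm in}$ is winning, then a deterministic finite-memory DASW strategy exists and can be computed.*

*Proof.* We suppress the auxiliary vertices. At a winning P2 configuration, every option is winning. From every winning configuration, some finite path of winning configurations leads to $\top$: let P2 always yield against a winning strategy.

Grow a tree of configurations as follows. Start with such a path from $c_{\rm in}$, and give its nodes level $0$. At each P2 node of level $i$, attach every option not used by its own path. Start there a new path of winning configurations to $\top$, with level $i+1$. Continue recursively. Call the successor of a node on its own path its *designated child*.

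Cut each branch at the first node that dominates an ancestor of strictly smaller level, and link that node to the ancestor. Along an infinite branch, each level would occur only finitely often. By Lemma 2, such a branch would contain a node at which we cut. Hence the resulting tree is finite, by König's lemma.

P1 uses the nodes as memory. At her own nodes, she plays the action leading to the designated child. At P2 nodes, she follows his move to the corresponding child. She follows links immediately. If the play leaves $L$, she switches to a memoryless strategy that forces a visit to $F$.

At a node labeled $((s,Y),v)$, the actual state is $s$, and the actual perception $X$ and likelihood ratios satisfy
$$X\subseteq Y,\qquad \log(\theta_h/\Lambda_h)\ge v_h\ge0\quad\text{for all }h\notin Y.$$
This holds initially and is preserved by tree edges and links. Since $\mathsf{Win}_2(Y)\subseteq\mathsf{Win}_2(X)$, every option is realized by a permissive action. For $\top$, that action leaves $L$.

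From any node, following designated children and links reaches $\top$ within a bounded number $n$ of steps, because links decrease the level. Let $\delta$ be the least positive probability in $\sigma$. After every history, the play leaves $L$ within $n$ further steps with probability at least $\delta^n$. The strategy is therefore DASW.

This verification uses only the finite tree, with its nonnegative labels, levels, designated children and links. The properties it needs are decidable, so a suitable tree can be found by enumeration. ∎

**Theorem 3.** *Problem 1 is decidable when at most one test is non-lattice. In this case, whenever a DASW strategy exists, a deterministic finite-memory one can be computed.*

*Proof.* If $s_{\rm in}\notin L$, P1 wins with a memoryless strategy. Otherwise, by Lemmas 5 and 6, a DASW strategy exists exactly when $c_{\rm in}$ is winning. Lemma 4 decides this, and Lemma 6 supplies the strategy. ∎

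**Corollary 3.1.** *With one hidden action, Problem 1 is decidable for arbitrary tests of Definition 2.*

## 6 An Illustrative Example

Two non-lattice tests raise delicate arithmetic questions even on four states, and without any tie at a threshold. In Example 1, take $X_0=\{a,a'\}$ and $H=\{h_1,h_2\}$. For rationals $p,p',q,q'>1$, give $a$ the factors $(p,1/q)$ and $a'$ the factors $(1/p',q')$. Consider
$$\varphi=\log q\cdot\log\Lambda_{h_1}+\log p\cdot\log\Lambda_{h_2}.$$
Action $a$ preserves $\varphi$, and action $a'$ adds
$$\kappa=\log p\,\log q'-\log q\,\log p'.$$

Suppose that $\kappa>0$. On a word that fires no test, $\varphi$ is bounded above, so $a'$ occurs finitely often. Repeating $a$ then fires the first test. Thus P1 has no DASW strategy, whatever the thresholds.

Suppose that $\kappa\le0$. Let P1 play $a$ when $\Lambda_{h_1}\le1$ and $a'$ otherwise. Then $1/p'<\Lambda_{h_1}\le p$ and $\varphi\le0$, which gives $\Lambda_{h_2}<q^{\log p'/\log p}$. She has a DASW strategy whenever the thresholds exceed these upper bounds. For instance, with $p=2$, $p'=q=3$ and both thresholds $100$, she has one for $q'=5$ and none for $q'=6$.

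An algorithm for these four-state instances must therefore decide whether $\log p\log q'\le\log q\log p'$. The equality case is the subject of the four exponentials conjecture (see [Waldschmidt, 2000]). If one of the tests is lattice, the question reduces to comparing two rationals, in agreement with Theorem 3.

## 7 Conclusion

Against irrevocable sequential likelihood-ratio tests with rational parameters, DASW synthesis has a sharp boundary in the number of non-lattice tests. With at most one, finite memory suffices and synthesis is effective. With two, existence is undecidable, and one further lattice test makes it $\Sigma^1_1$-complete.

Our lower bounds use exact relations among the factors and thresholds, so they do not settle variants with perturbed parameters. We also leave open the complexity of the decidable case, and whether two hidden actions already give $\Sigma^1_1$-hardness.
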